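\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\K}{\mathcal{K}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\regret}{\mathrm{Regret}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{Non-convex online learning via a single potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit online gradient descent on non-convex losses that become convex after a change of variables. Under geometric and smoothness conditions, \citet{ghai2022} bounded its regret by $O(T^{2/3})$, and \citet{barakat2026} improved the bound to $O(\sqrt T)$. Both proofs compare each step with a step of mirror descent and then analyze mirror descent under perturbations. We give a direct proof that needs neither stage. The Bregman divergence to the comparator, written in the coordinates of gradient descent, is a smooth potential. A formula for its gradient and four lines of inequalities yield both regret bounds, the second with a better dependence on the smoothness constant.
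\end{abstract}

\section{Introduction}
The regret analysis of online gradient descent (OGD) on convex losses is very short. Up to a second-order term, the regret of each round is paid for by a drop in the squared distance to the comparator \citep{zinkevich2003}. For non-convex losses the argument fails, since a gradient step may lead away from a better point.

Some non-convex losses have the form $f\circ q$, where $f$ is convex and $q$ is a change of variables. \citet{amid2020a} showed that if $q$ is compatible with a regularizer $R$, then gradient flow on $f\circ q$ is mirror flow on $f$ in other coordinates. We show that for such losses the classical argument survives in discrete time, once the squared distance is replaced by the Bregman divergence of $R$.

\subsection{The Ghai--Lu--Hazan Theorem}
Amid and Warmuth asked what remains of their equivalence after discretization. \citet{ghai2022} answered with an $O(T^{2/3}D^{1/3}G^{10/3}G_F)$ regret bound for projected OGD. Here $D$ is the Bregman diameter of the domain, $G$ is a smoothness constant, and $G_F$ bounds the gradients. Their proof has two stages. The first shows that an OGD step and an online mirror descent (OMD) step of size $\eta$, taken from a common point, land within $O(\eta^{3/2})$ of each other. The second bounds the regret of OMD when every iterate is perturbed.

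\subsection{Statement of Results}
We prove, under the same assumptions and for every step size $\eta>0$, that
\[
\regret\le \frac{D}{\eta}+5\eta\, G^2G_F^2\,T .
\]
This yields the theorem of \citet{ghai2022} with their step size and their dependence on every parameter. A different step size gives regret at most $6\,GG_F\sqrt{DT}$.

The proof follows one function, $\Phi(u)=D_R(x^*\|q(u))$, along the OGD iterates. Compatibility of $q$ and $R$ says exactly that $-\nabla\Phi(u)$ is the vector $x^*-q(u)$, carried back to the coordinates of $u$. This handles the non-convexity, because the inner product of $\nabla\Phi$ with the loss gradient is the linearized regret of the hidden convex loss. It also handles the projection, because $x^*-q(u)$ is a feasible direction. No OMD iterate or Bregman projection appears, and no two minimizers are compared.

\subsection{Related Works}
The closest work is \citet{barakat2026}, who first obtained the $\sqrt T$ rate, in the form $O(G^3G_F\sqrt{DT})$ plus a term independent of $T$. (Their $G_F$ bounds the gradients of $f_t\circ q$; our $\sqrt T$ bound also holds with that convention.) They keep the two-stage plan and sharpen the first stage to $O(\eta^2)$. To do so they write both updates as perturbations of one local quadratic program, bound the gradients of the two Taylor remainders, and apply a stability lemma for minimizers. The perturbed OMD bound then finishes their proof. Lemma~\ref{lem:potential} and one chain of inequalities replace all of these steps.

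Our tools have precedents. The Bregman divergence is the usual potential for mirror descent \citep{beck2003}, and \citet{amid2020b} used the relative entropy to analyze particular reparameterized updates. Pulling a segment of the hidden domain back through $q^{-1}$ is a basic device of offline hidden-convex optimization \citep{fatkhullin2024}.

Most importantly, it is known from the study of games that OGD has low regret against the gradient field of a smooth potential, provided the field respects the boundary. This principle is due to \citet{ahunbay2024}; see also \citet{cai2025} for proximal deviations and \citet{soleymani2026} for feasible exact-form deviations. The telescoping computation in Section~\ref{sec:proof} is an instance of it, which we write out in full and do not claim as new. Our contribution is the observation that $\Phi$ is such a potential and that regret against its gradient field dominates the true non-convex regret. To our knowledge this has not been noted before.

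\section{Preliminaries}
\subsection{Notation}
Vectors carry the Euclidean norm, and matrices and higher derivatives the induced operator norm. We write $J_q$ for the Jacobian of $q$, $\Pi_{\K'}$ for Euclidean projection onto $\K'$, and
\[
D_R(x\|y)=R(x)-R(y)-\ip{\nabla R(y)}{x-y}.
\]
Domains are closed convex subsets of $\reals^d$ with nonempty interior.\footnote{The last condition costs nothing, as one can work inside the affine hulls of the domains $\K,\K'$ below. Indeed, $J_q$ maps the direction space of $\K'$ onto that of $\K$; Assumption~\ref{as:compat}, in the form $J_q^\top(\nabla^2R)J_q=I$, survives restriction; and $\Pi_{\K'}$ discards the part of a step orthogonal to the affine hull of $\K'$.}
If $\nabla\Phi$ is $L$-Lipschitz on a domain, integrating it along the segment from $w$ to $u$ gives
\begin{equation}\label{eq:taylor}
\ip{u-w}{\nabla\Phi(w)}\le\Phi(u)-\Phi(w)+\tfrac L2\|u-w\|^2 .
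\end{equation}

\subsection{Online Convex Optimization under Reparameterization}
Let $q:\K'\to\K$ be a bijection between two domains, with inverse $p=q^{-1}$. In round $t$ the learner picks $u_t\in\K'$ and pays $f_t(x_t)$, where $x_t=q(u_t)$ and $f_t$ is a convex function on $\K$ chosen by an adversary. Performance is measured by
\[
\regret=\sum_{t=1}^Tf_t(x_t)-\min_{x\in\K}\sum_{t=1}^Tf_t(x).
\]
Since $q$ is a bijection, this is also the regret on the possibly non-convex losses $f_t\circ q$ over $\K'$. The symbol $\nabla f_t$ may stand for a subgradient.

\subsection{Assumptions}
We adopt the hypotheses of \citet{ghai2022}. The regularizer $R$ is $1$-strongly convex on $\K$, and the following hold.

\begin{assumption}\label{as:compat}
$[\nabla^2R(q(u))]^{-1}=J_q(u)J_q(u)^\top$ for every $u\in\K'$.
\end{assumption}

\begin{assumption}\label{as:smooth}
A constant $G>1$ bounds the first and second derivatives of $p$, the first and third derivatives of $R$, and the Lipschitz constants of $q$ and of $D_R(x\|\cdot)$ for each $x\in\K$.
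\end{assumption}

\begin{assumption}\label{as:bounds}
$\|\nabla f_t(x)\|\le G_F$ and $D_R(x\|y)\le D$ for all $t$ and all $x,y\in\K$.
\end{assumption}

Strong convexity gives $\nabla^2R\succeq I$, hence $J_qJ_q^\top\preceq I$. It also gives $\|x-y\|\le\|\nabla R(x)-\nabla R(y)\|$. Therefore
\begin{equation}\label{eq:basic}
\|J_q\|\le1\ \text{ on }\K',\qquad \|x-y\|\le 2G\ \text{ for }x,y\in\K .
\end{equation}
In particular $q$ is $1$-Lipschitz, since $\K'$ is convex.

\section{Algorithm}
The learner runs ordinary projected OGD on the losses $f_t\circ q$. The regularizer is needed only for the analysis.

\begin{algorithm}[H]
\caption{Online Gradient Descent}\label{alg:ogd}
\begin{algorithmic}[1]
\STATE Input: $u_1\in\K'$, step size $\eta>0$.
\FOR{$t=1,\dots,T$}
\STATE Play $u_t$ and receive $h_t=\nabla(f_t\circ q)(u_t)=J_q(u_t)^\top\nabla f_t(x_t)$.
\STATE Set $v_{t+1}=u_t-\eta h_t$ and $u_{t+1}=\Pi_{\K'}(v_{t+1})$.
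\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:compat}--\ref{as:bounds} hold. For all $T\ge1$ and $\eta>0$, Algorithm~\ref{alg:ogd} satisfies
\begin{equation}\label{eq:main}
\regret\le\frac D\eta+5\eta\,G^2\sum_{t=1}^T\|h_t\|^2\le\frac D\eta+5\eta\,G^2G_F^2\,T .
\end{equation}
Moreover:
\begin{enumerate}
\item[(i)] if $\eta=T^{-2/3}D^{2/3}G^{-10/3}G_F^{-1}$, then $\regret\le6\,T^{2/3}D^{1/3}G^{10/3}G_F$;
\item[(ii)] if $\eta=T^{-1/2}D^{1/2}G^{-1}G_F^{-1}$, then $\regret\le6\,GG_F\sqrt{DT}$.
\end{enumerate}
\end{theorem}

Part (i) is the main theorem of \citet{ghai2022}.

\section{Analysis}
\subsection{The potential}
Fix a comparator $x^*\in\K$ and define $\Phi:\K'\to[0,D]$ by $\Phi(u)=D_R(x^*\|q(u))$.

\begin{lemma}\label{lem:potential}
For $u\in\K'$ and $x=q(u)$,
\begin{equation}\label{eq:grad}
\nabla\Phi(u)=J_q(u)^{-1}(x-x^*)=J_p(x)(x-x^*).
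\end{equation}
Consequently $\nabla\Phi$ is $L$-Lipschitz on $\K'$, with $L=3G^2$.
\end{lemma}

\begin{proof}
The gradient of $D_R(x^*\|\cdot)$ at $x$ is $\nabla^2R(x)(x-x^*)$, so $\nabla\Phi(u)=J_q(u)^\top\nabla^2R(x)(x-x^*)$. Assumption~\ref{as:compat} says $\nabla^2R(x)=J_q(u)^{-\top}J_q(u)^{-1}$, which gives \eqref{eq:grad}. For a second point $w\in\K'$ with $y=q(w)$, Assumption~\ref{as:smooth} and \eqref{eq:basic} give
\begin{align*}
\|\nabla\Phi(u)-\nabla\Phi(w)\|
&\le\|J_p(x)\|\,\|x-y\|+\|J_p(x)-J_p(y)\|\,\|y-x^*\|\\
&\le(G+2G^2)\|x-y\|\le3G^2\|u-w\|.\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
Convexity of $f_t$ and the first form of \eqref{eq:grad} give
\begin{equation}\label{eq:loss}
f_t(x_t)-f_t(x^*)\le\ip{\nabla f_t(x_t)}{x_t-x^*}=\ip{h_t}{\nabla\Phi(u_t)} .
\end{equation}
Since $u_{t+1}$ is the point of $\K'=p(\K)$ nearest to $v_{t+1}$, the point $x_{t+1}$ minimizes $\frac12\|p(x)-v_{t+1}\|^2$ over $x\in\K$. As $\K$ is convex, the derivative of this function at $x_{t+1}$ in the direction $x^*-x_{t+1}$ is nonnegative. By the second form of \eqref{eq:grad}, this reads
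\begin{equation}\label{eq:proj}
0\le\ip{u_{t+1}-v_{t+1}}{J_p(x_{t+1})(x^*-x_{t+1})}
=\ip{u_t-u_{t+1}-\eta h_t}{\nabla\Phi(u_{t+1})} .
\end{equation}
Projection is nonexpansive and fixes $u_t$, so $\|u_{t+1}-u_t\|\le\eta\|h_t\|$. Hence
\begin{align*}
\eta\big(f_t(x_t)-f_t(x^*)\big)
&\le\ip{\eta h_t}{\nabla\Phi(u_t)} &&\text{by \eqref{eq:loss}}\\
&\le\ip{\eta h_t}{\nabla\Phi(u_{t+1})}+L\eta^2\|h_t\|^2 &&\text{by Lemma~\ref{lem:potential}}\\
&\le\ip{u_t-u_{t+1}}{\nabla\Phi(u_{t+1})}+L\eta^2\|h_t\|^2 &&\text{by \eqref{eq:proj}}\\
&\le\Phi(u_t)-\Phi(u_{t+1})+\tfrac32L\eta^2\|h_t\|^2 &&\text{by \eqref{eq:taylor}.}
\end{align*}
Sum over $t$ and divide by $\eta$. We have $0\le\Phi\le D$ and $\frac32L\le5G^2$, and \eqref{eq:basic} gives $\|h_t\|\le G_F$. Since $x^*$ was arbitrary, \eqref{eq:main} follows.

Part (ii) is a substitution into \eqref{eq:main}. For part (i), put $B=T^{2/3}D^{1/3}G^{10/3}G_F$. If $T\ge D$, then \eqref{eq:main} gives
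\[
\regret\le B+5\,T^{1/3}D^{2/3}G^{-4/3}G_F\le6B .
\]
If $T<D$, each round contributes at most $2GG_F$ by \eqref{eq:basic} and \eqref{eq:loss}, so $\regret\le2GG_FT\le2B$. \qed

\begin{remark}
The bounds on the third derivative of $R$ and on the Lipschitz constants of $q$ and $D_R(x\|\cdot)$ were not used. If one uses the bound on $q$, then part (i) does not need $1$-strong convexity. Indeed, $\|J_q\|\le G$ gives $\nabla^2R\succeq G^{-2}I$, so $\K$ has diameter at most $2G^3$, and the proof goes through with $L=3G^5$ and $\|h_t\|\le GG_F$. At the step size in (i) it yields $\regret\le B+5(DG/T)^{1/3}B$, which is at most $6B$ for $T\ge DG$. For $T<DG$ we have $\regret\le2G^3G_FT\le2B$.
\end{remark}

\begin{thebibliography}{10}

\bibitem[Ahunbay(2024)]{ahunbay2024}
M.~\c{S}. Ahunbay.
\newblock First-order (coarse) correlated equilibria in non-concave games.
\newblock arXiv:2403.18174, 2024.

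\bibitem[Amid and Warmuth(2020a)]{amid2020a}
E.~Amid and M.~K. Warmuth.
\newblock Reparameterizing mirror descent as gradient descent.
\newblock In \emph{Advances in Neural Information Processing Systems 33}, 2020.

\bibitem[Amid and Warmuth(2020b)]{amid2020b}
E.~Amid and M.~K. Warmuth.
\newblock Winnowing with gradient descent.
\newblock In \emph{Conference on Learning Theory}, 2020.

\bibitem[Barakat et~al.(2026)]{barakat2026}
A.~Barakat, A.~Kontogiannis, V.~Pollatos, I.~Panageas, and A.~Varvitsiotis.
\newblock Online learning on hidden-convex losses via algorithmic equivalence: Optimal regret, geometric barrier, and bandit feedback.
\newblock arXiv:2605.26373, 2026.

\bibitem[Beck and Teboulle(2003)]{beck2003}
A.~Beck and M.~Teboulle.
\newblock Mirror descent and nonlinear projected subgradient methods for convex optimization.
\newblock \emph{Operations Research Letters}, 31(3):167--175, 2003.

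\bibitem[Cai et~al.(2025)]{cai2025}
Y.~Cai, C.~Daskalakis, H.~Luo, C.-Y. Wei, and W.~Zheng.
\newblock Proximal regret and proximal correlated equilibria: A new tractable solution concept for online learning and games.
\newblock arXiv:2511.01852, 2025.

\bibitem[Fatkhullin et~al.(2024)]{fatkhullin2024}
I.~Fatkhullin, N.~He, and Y.~Hu.
\newblock Stochastic optimization under hidden convexity.
\newblock arXiv:2401.00108, 2024.

\bibitem[Ghai et~al.(2022)]{ghai2022}
U.~Ghai, Z.~Lu, and E.~Hazan.
\newblock Non-convex online learning via algorithmic equivalence.
\newblock In \emph{Advances in Neural Information Processing Systems 35}, 2022. arXiv:2205.15235.

\bibitem[Soleymani et~al.(2026)]{soleymani2026}
A.~Soleymani, G.~Farina, and P.~Jaillet.
\newblock Exact-form regret for gradient descent, mirror descent and follow-the-regularized-leader.
\newblock arXiv:2609.09466, 2026.

\bibitem[Zinkevich(2003)]{zinkevich2003}
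M.~Zinkevich.
\newblock Online convex programming and generalized infinitesimal gradient ascent.
\newblock In \emph{International Conference on Machine Learning}, 2003.

\end{thebibliography}

\end{document}
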